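# The Price of Online Tasks: Near-Minimax Representation Transfer for Sequential Multi-Task Bandits with Changing Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner faces $N$ bandit tasks in sequence, each for $\tau$ rounds, over a catalog of $d$ arms. The mean reward vectors lie in an unknown $m$-dimensional subspace. An adversary that has seen the earlier tasks chooses each task and the arms available in it, with no diversity, incoherence or gap assumption. Knowing either factor of the reward matrix would give regret $\tilde O(m(N+\sqrt{Nd})\sqrt\tau)$. We show that this rate is unattainable when both factors are unknown, and we find the correct one. Our algorithm has regret $\tilde O(m^{5/2}N\sqrt\tau+m^3N^{2/3}\sqrt{d\tau})$. Conversely, already for $m=O(\log^3d)$, every algorithm has regret at least $d^{-o(1)}\min\{N\tau,\,N\sqrt\tau+N^{2/3}\sqrt{d\tau}\}$. Thus $d^{3/2\pm o(1)}$ tasks are necessary and sufficient to approach the known-representation rate, although the representation has only $md$ parameters.

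## 1 Introduction

A recommendation platform serves users one session at a time. The items it can offer change between sessions, often because of earlier sessions: items sell out or are withdrawn. If preferences are low-dimensional, experience with earlier users should still help with later ones.

We model this by $N$ tasks of length $\tau$, with mean reward vectors $\theta_n=Bw_n\in[-1,1]^d$ for an unknown $B\in\mathbb R^{d\times m}$. Each task has its own set of available arms. Solving the tasks separately costs $O(N\sqrt{d\tau})$. If $B$ is known, LinUCB [Abbasi-Yadkori et al., 2011] costs $\tilde O(Nm\sqrt\tau)$. If the $w_n$ are known instead, LinUCB with one model per arm costs $\tilde O(m\sqrt{Nd\tau})$. One might hope that the regret with both factors unknown is the sum of these two bounds.

Duong et al. [2024] gave the first transfer guarantee for sequential tasks without task diversity, for one fixed ellipsoid of actions. Their overhead for learning the representation grows as $N^{2/3}$, while the known lower bound grows as $\sqrt N$. They suggested that the difference is a cost of giving up diversity, and they left changing action sets open. This leads to the following question:

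> *What does it cost to learn a representation when both the tasks and their action sets are chosen online?*

We answer it for finite catalogs. For ranks $m$ between $C\log^3d$ and $d^{o(1)}$, the minimax regret is

$$
\min\Big\{N\tau,\;N\sqrt\tau+N^{2/3}\sqrt{d\tau}\Big\},
$$

up to factors $d^{o(1)}$ and $\mathrm{polylog}(N\tau)$. In this model, the exponent $2/3$ is therefore correct. At $N=d$, the regret is about $d^{7/6}\sqrt\tau$, whereas knowing either factor gives about $d\sqrt\tau$.

The difficulty is that a task is too short to test most of its arms, and one wrong estimate can hide the best arm. Our algorithm, LEAF, rests on a structural fact. The large errors of its estimates can be confined to short lists, and these lists are determined by the features of a few earlier tasks. LEAF learns the lists from random spot checks. The lower bound hides the best arms in a Ruzsa–Szemerédi graph, and uses rare tasks to make every discovery of a best arm look like a false alarm.

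### 1.1 Related work

**Sequential representation transfer.** Qin et al. [2022] treat diverse tasks on an ellipsoid. Duong et al. [2024] remove diversity, and Duong et al. [2026] give a polynomial-time algorithm with a better bound. These methods explore a fixed set of directions in every exploration task, so they do not apply here.

**Parallel and interleaved tasks.** Hu et al. [2021] allow changing action sets in parallel tasks. Their bound $\tilde O(N\sqrt{md\tau}+d\sqrt{mN\tau})$ does not beat separate learning when there are $d$ arms. For users arriving i.i.d. with all arms available, Lee et al. [2023] obtain an overhead of order $\sqrt{Nd\tau}$ under a cluster assumption; see also Lu and Zhang [2026]. Jedra et al. [2024] treat incoherent, well-conditioned matrices. Our hard instances have only $O(\log^3d)$ distinct reward vectors, so even the cluster rate fails in our model.

**Techniques.** Lifelong matrix completion [Balcan and Zhang, 2016] may read the whole vector of a task, which short tasks do not permit. Our lists adapt the fingerprint idea of the graph container method [Kleitman and Winston, 1982]. We also use the eluder argument [Russo and Van Roy, 2013] and weighted majority [Littlestone and Warmuth, 1994]. The lower bound uses the induced matchings of Ruzsa and Szemerédi [1978], built from the spheres of Behrend [1946]. It also uses superimposed codes [Kautz and Singleton, 1964] and a variant of density restoration [Göös et al., 2017].

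| Work | Actions | Tasks | Regret, up to logarithms |
|---|---|---|---|
| Separate learning | subsets of $d$ arms | online | $N\sqrt{d\tau}$ |
| Qin et al. [2022] | one ellipsoid | diverse | $Nm\sqrt\tau+dm\sqrt{N\tau}$ |
| Duong et al. [2026] | one ellipsoid | not diverse | $Nm\sqrt\tau+N^{2/3}\tau^{2/3}d+Nd^2+\tau m$ |
| Lee et al. [2023] | all $d$ arms | i.i.d. arrivals, $m$ clusters | $m^{3/2}(N+\sqrt{Nd})\sqrt\tau$ |
| **Theorem 5** | subsets of $d$ arms | online | $m^{5/2}N\sqrt\tau+m^3N^{2/3}\sqrt{d\tau}$ |
| **Theorem 6** (lower bound) | subsets of $d$ arms | online | $d^{-o(1)}\min\{N\tau,N\sqrt\tau+N^{2/3}\sqrt{d\tau}\}$ |

*Table 1: Settings and guarantees.*

## 2 Problem setup

At the start of task $n\in[N]$, the learner sees a nonempty set $\mathcal A_n\subseteq[d]$, where $d\ge2$. In each round $t\in[\tau]$ it pulls $A_{n,t}\in\mathcal A_n$ and observes $\theta_n(A_{n,t})$ plus independent, mean-zero, $1$-sub-Gaussian noise. This is a linear bandit whose actions are coordinate vectors.

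**Assumption 1 (Low-rank representation).** All $\theta_n$ lie in $[-1,1]^d$ and in one subspace of dimension at most $m\le d$, which is fixed before the first task.

**Assumption 2 (Online tasks).** The pair $(\theta_n,\mathcal A_n)$ may depend on everything that happened before task $n$. It stays fixed during the task.

The learner knows $N,\tau,d,m$ and minimizes the meta-regret

$$
R_\tau=\mathbb E\sum_{n=1}^N\sum_{t=1}^\tau\Big(\max_{i\in\mathcal A_n}\theta_n(i)-\theta_n(A_{n,t})\Big).
$$

The notation $\tilde O$ hides polylogarithmic factors in $N,d,\tau$.

## 3 Algorithm

**High-level idea of our approach.** The algorithm has two levels.

- At the lower level, a *stage* receives at most $k$ arms in each task and queries about $s$ of them. It postpones at most $k/2$ arms and estimates all the others. It is wrong in only about $(d/s)^{3/2}$ tasks.
- At the upper level, a chain of stages estimates every arm, and successive chains drive phased elimination.

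**Conventions.** Let $\iota=\lceil C_0\log(2Nd\tau)\rceil$ for a large absolute constant $C_0$. Put $P=m\iota$ and $\Lambda=\sqrt P$. "With high probability" means with probability at least $1-(2Nd\tau)^{-4}$.

Choose a maximum-volume set of rows in a basis matrix of the subspace. By Cramer's rule, $\theta_n(i)=\langle w_n,b_i\rangle$ with $w_n,b_i\in[-1,1]^m$. Round these vectors to the grid $\mathcal G\subset[-1,1]^m$ of spacing $1/(4m\tau)$, which satisfies $\log|\mathcal G|\le P/4$. Each mean moves by at most $1/(4\tau)$, and the regret by at most $N$. In the upper bound, $w_n$, $b_i$ and $\theta_n$ denote the rounded quantities.

A *query* at accuracy $\epsilon\ge\tau^{-1/2}$ averages $\lceil\iota/\epsilon^2\rceil$ pulls of an arm. With high probability, every answer is within $\epsilon$ of $\theta_n(i)$. We analyze the coupled process in which answers are clipped to that range. A *$\rho$-sample* contains each element independently with probability $\rho$, using fresh coins.

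The following lemma is used three times.

**Lemma 1 (Eluder bound with exceptions).** *Let $r\le m+1$, $\epsilon\ge1/\tau$, $v_1,\dots,v_T\in[-m,m]^r$ and $p_1,\dots,p_T\in[-2,2]^r$. Suppose that for every $t$, we have $|\langle v_t,p_t\rangle|>\Lambda\epsilon$, while $|\langle v_{t'},p_t\rangle|\le\epsilon$ for all but at most $a$ indices $t'<t$. Then $T\le(a+1)P$.*

**The lower level.** A stage has parameters $(k,s,\epsilon)$ with $128P^2\le s<k\le d$, and keeps its own state across tasks. Put

$$
\rho=s/k,\qquad u=\lceil\iota/\rho\rceil,\qquad\alpha=4\Lambda\epsilon .
$$

Its input in each task is a set $C$ of at most $k$ arms, which may depend on the whole past.

The stage maintains a set $\mathcal V$ of candidate representations, initially $\mathcal G^d$. A candidate $(b_i')_{i\in[d]}$ *abstains* on $i\in C$ if some $p\in[-2,2]^m$ has $|\langle p,b_i'\rangle|>2\Lambda\epsilon$, while $|\langle p,b_j'\rangle|\le2\epsilon$ for all but at most $mu$ arms $j\in C$.

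> **Algorithm 1: Imputation**
>
> 1. Query a $\rho$-sample of $C$. For each candidate, choose $w'\in\mathcal G$ such that its predictions $\langle w',b_i'\rangle$ match all answers within $\epsilon$. If there is none, choose any $w'$.
> 2. For each $i\in C$ in turn:
>    - If at least a quarter of $\mathcal V$ abstains on $i$, postpone $i$.
>    - Otherwise let $\hat\theta_n(i)$ be a median of the predictions of $\mathcal V$, and query $i$ with probability $\rho$.
>    - If the answer is more than $3\Lambda\epsilon$ from $\hat\theta_n(i)$, raise an *alarm*. Delete every non-abstaining candidate whose prediction is more than $3\Lambda\epsilon$ from the answer, and give arm $i$ a new *name* from the next task on.

Let $C_n$ be the set of names estimated in task $n$. An estimate is an *error* if it is off by more than $\alpha$, and a *gross error* if it is off by more than $3\Lambda^2\alpha$.

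**Lemma 2.** *With high probability: (i) there are at most $dP$ names; (ii) each name has at most $u$ errors; (iii) at most $128P^3d/s$ tasks postpone more than $k/4$ arms.*

This allows about $dk/s$ errors, each in a different task. We next locate the gross ones.

**Definition 1 (Fingerprints and lists).** For $\gamma\in\{1/24,\,u^{-1/2}\}$, put

$$
a_\gamma=\Big\lfloor\frac{\gamma k}{2P}\Big\rfloor,\qquad\Phi_\gamma=\frac{24\iota P^3d}{\gamma k}.
$$

A *$\gamma$-fingerprint* is a set $F\subseteq[N]$ of size at most $\Phi_\gamma$, with a vector $w_f'\in\mathcal G$ for each $f\in F$. For $i\in C_n$, let $\mathcal B_{n,i}$ consist of those $b\in[-1,1]^m$ such that

$$
|\langle w_f',b\rangle-\hat\theta_f(i)|\le\alpha\quad\text{for all but at most $\iota$ tasks } f\in F\text{ with }f<n,\ i\in C_f .
$$

Define the misfit $g_i(w)=\sup_{b\in\mathcal B_{n,i}}|\langle w,b\rangle-\hat\theta_n(i)|$, with $\sup\emptyset=0$. The fingerprint *lists* $i$ in task $n$ if some $w\in[-1,1]^m$ has $g_i(w)>3\Lambda^2\alpha$, while $g_j(w)\le3\Lambda\alpha$ for all but at most $a_\gamma$ names $j\in C_n$.

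**Lemma 3 (Container lemma).** *Every list has size at most $\gamma k$. If (i) and (ii) of Lemma 2 hold, some $\gamma$-fingerprint lists every gross error in all but at most $9u\Phi_\gamma$ tasks.*

The stage runs two learners, one for each $\gamma$. Each starts with weight $1$ on every $\gamma$-fingerprint.

> **Algorithm 2: One stage**
>
> 1. Run Algorithm 1.
> 2. For each $\gamma$, also postpone the names listed by at least an $8\gamma$ fraction of that learner's weight.
> 3. Query a $\rho$-sample of the remaining names. If some answer is more than $13\Lambda^3\epsilon$ from its estimate, choose one such name. In both learners, double the weight of every fingerprint that lists it.
> 4. Output the postponed arms and the estimates of the others. If more than $k/2$ arms were postponed, give the excess ones arbitrary estimates.

The stage *fails* in a task if an output estimate is off by more than $14\Lambda^3\epsilon$.

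**Lemma 4.** *With high probability, a stage fails in $\tilde O\big(m^4(d/s)^{3/2}\big)$ tasks.*

The learner with long lists limits the total number of weight updates. The learner with short lists ensures that few of the failures outside its exceptional tasks can persist.

**The upper level.** Put $s_0=128P^2+m^3d/N^{2/3}$ and $\Delta_*=75\iota\sqrt{P^3s_0/\tau}$.

> **Algorithm 3: LEAF (List-based Elimination with Audits and Fingerprints)**
>
> In each task, start with all of $\mathcal A_n$ active. For each phase $\ell\ge1$ with $\Delta_\ell:=2^{-\ell}\ge\Delta_*$:
>
> 1. Set $s_\ell=s_0\Delta_\ell/\Delta_*$ and $\epsilon_\ell=\Delta_\ell/(14\Lambda^3)$.
> 2. Pass the active set through the stages $(k,s_\ell,\epsilon_\ell)$ for $k=d,d/2,d/4,\dots$, while $k>s_\ell$. Each stage receives the arms postponed by the previous one. Query all arms left at the end.
> 3. Keep active the arms whose estimates are within $2\Delta_\ell$ of the largest.
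>
> Play any active arm for the rest of the task.

## 4 Performance Guarantees

**Theorem 5 (Upper bound).** *Under Assumptions 1 and 2, LEAF satisfies*

$$
R_\tau\le\tilde O\big(m^{5/2}N\sqrt\tau+m^3N^{2/3}\sqrt{d\tau}\big).
$$

**Theorem 6 (Lower bound).** *There is an absolute constant $C$ with the following property. For all $N,\tau,d$ and $C\log^3d\le m\le d$, there is a randomized environment satisfying Assumptions 1 and 2, with standard Gaussian noise, in which every learner has*

$$
R_\tau\ge e^{-C\log^{2/3}d}\,\min\big\{N\tau,\;N\sqrt\tau+N^{2/3}\sqrt{d\tau}\big\}.
$$

The comparisons below ignore factors $\mathrm{poly}(m)$, $d^{o(1)}$ and logarithms.

**Comparison with the individual single-task baseline.** LEAF improves on $N\sqrt{d\tau}$ by a factor $\min\{N^{1/3},\sqrt d\}$. It has no burn-in term and does not require $\tau\ge d$. Regret well below $N\tau$ is possible exactly when $\tau\gg1+d/N^{2/3}$.

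**Comparison with the oracle baseline.** Regret $\sqrt\tau$ per task is attainable exactly when $N\gtrsim d^{3/2}$. Equivalently, a guarantee of the form $(N+d^c\sqrt N)\sqrt\tau$ is possible exactly when $c\ge3/4$.

*Proof of Theorem 5.* We work on the event that all answers are accurate, Lemma 4 holds for every stage, and every $\rho$-sample has at most $2s$ elements. Its complement contributes $O(1)$ to the regret.

Phase $\ell$ makes at most $7\iota s_\ell$ queries, each of at most $392\iota P^3/\Delta_\ell^2$ pulls. It therefore lasts at most $\tau\Delta_*/(2\Delta_\ell)$ rounds, so all phases fit into the task. Also $\epsilon_\ell\ge\tau^{-1/2}$, as required.

Suppose no stage has failed in the current task before phase $\ell$. Then the active set contains a best arm, and all its arms have gap at most $8\Delta_\ell$. So the phase costs at most $4\tau\Delta_*$. If no stage fails at all, the final rounds cost at most $8\tau\Delta_*$.

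If the first failure occurs in phase $\ell$, the rest of the task costs at most $8\tau\Delta_\ell$, because active sets only shrink. By Lemma 4 and the choice of $s_0$, the number of such tasks is

$$
\tilde O\big(m^4(d/s_\ell)^{3/2}\big)\le\tilde O(N\Delta_*/\Delta_\ell).
$$

Summing over phases gives $R_\tau\le\tilde O(N\tau\Delta_*)$, which is the stated bound. ∎

*Proof sketch of Theorem 6.* Take $h\approx N^{1/3}$. About $h^2$ hidden arms are *live*, and all other arms have mean zero. A task is long enough to test about $d/h^2$ arms. A $d^{-o(1)}$ fraction of the tasks offer a single good live arm, the *needle*. Ruzsa–Szemerédi structure lets us use the same action sets for many placements of the needles.

A further $1/h$ fraction of the tasks are *background* tasks, in which many live arms are good. A learner that finds a good arm could recognize a background task by testing other live arms. But it knows none, because the environment withdraws live arms as they become known. It thus sees about $h$ needles among $h^2$ false alarms. We place the needles by a random tree with about $h$ independent labels, so these observations reveal almost nothing about a typical needle. The full proof is in Appendix E.

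## 5 Discussion and Future Work

We have determined the exponents of $N$, $d$ and $\tau$ for representation transfer over a finite catalog with online tasks and action sets. Our lower bound needs polylogarithmic rank and an environment that reacts to earlier tasks. It says nothing about a fixed ellipsoid, and it does not show that diversity alone would restore a $\sqrt N$ overhead. We have not determined the rate at constant rank or the optimal power of $m$. LEAF takes exponential time, and it would be useful to know whether that is necessary. Action sets that change within a task are not covered.

## A Proof of Lemma 1: Eluder bound with exceptions

Place the indices in order into $a+1$ bins, putting each $t$ into a bin that contains none of its exceptions. Suppose some bin receives $P$ indices, and relabel them $1,\dots,P$. Let

$$
V_t=\frac{\epsilon^2}{4r}I+\sum_{t'<t}v_{t'}v_{t'}^\top .
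$$

Then $p_t^\top V_tp_t\le P\epsilon^2$, so Cauchy–Schwarz gives $v_t^\top V_t^{-1}v_t\ge1$. The determinant therefore at least doubles at each step. Bounding it by the trace gives $2^P\le(1+4rPm^2\tau^2)^r$. Since $r\le2m$, this implies $2^{\iota/2}\le1+8m^4\iota\tau^2$, which is false for large $C_0$. ∎

## B Proof of Lemma 2: Errors of the imputation

Suppose $w'\in\mathcal G$ has $|\langle w'-w_n,b_j\rangle|>2\epsilon$ on more than $mu$ arms of $C$. The first sample misses all these arms with probability at most $(1-\rho)^{mu}\le e^{-P}$. By a union bound over $\mathcal G$ and the tasks, with high probability the true candidate never chooses such a $w'$. Its predictions are then within $2\Lambda\epsilon$ of the truth wherever it does not abstain, so it is never deleted.

(i) At an alarm, at least half the predictions are more than $3\Lambda\epsilon$ from the answer, and less than a quarter of $\mathcal V$ abstains. So at least a quarter of $\mathcal V$ is deleted. There are at most $\log_{4/3}|\mathcal G|^d\le0.87dP$ alarms, and hence at most $dP$ names.

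(ii) Whether an estimate is an error is decided before its coin is tossed, and a queried error raises an alarm. A name can have more than $u$ errors only if its first $u$ errors all go unqueried. This has probability at most $(1-\rho)^u\le e^{-\iota}$. Take a union bound over at most $Nd$ names.

(iii) By Lemma 1, each candidate abstains on at most $(mu+1)P\le2muP$ arms of a task. While $\mathcal V$ is unchanged, at most $8muP\le16P^2k/s$ arms of the task are therefore postponed. A task with $e$ alarms postpones at most $16P^2k(e+1)/s$ arms. Since $s\ge128P^2$, this exceeds $k/4$ only if $e>s/(128P^2)$. There are at most $dP$ alarms in total, which proves the claim. ∎

## C Proof of Lemma 3: Container lemma

Write $a=a_\gamma$ and $\Phi=\Phi_\gamma\ge1$. Since $u\le2\iota k/s$ and $k>s\ge128P^2$, both values of $\gamma$ have $\gamma k\ge2P$. Hence $a\ge\gamma k/(4P)$ and $(a+1)P\le\gamma k$.

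**List size.** For each listed $i$, choose a witness $w^{(i)}$ and a vector $b^{(i)}\in\mathcal B_{n,i}$ with $|\langle w^{(i)},b^{(i)}\rangle-\hat\theta_n(i)|>3\Lambda^2\alpha$. Put $v_i=(b^{(i)},-\hat\theta_n(i))$ and $p_i=(w^{(i)},1)$. Then $|\langle v_j,p_i\rangle|\le g_j(w^{(i)})$ for all listed $j$. Lemma 1, with tolerance $3\Lambda\alpha$, bounds the list size by $(a+1)P$.

**Construction.** Fix the entire run. Mark each task independently with probability $1/u$, and build $F$ by scanning the tasks in order. Call $i\in C_n$ *uncovered* if some $b\in\mathcal B_{n,i}$ has $|\langle w_n,b-b_i\rangle|>2\Lambda\alpha$. Call task $n$ *novel* if it has more than $a/2$ uncovered names. Add each marked novel task to $F$, with its true vector $w_n$.

Each of the following events has probability at least $3/4$.

1. Every name has at most $\iota$ errors in marked tasks. The failure probability is at most $dP\binom u\iota u^{-\iota}\le dP/\iota!$.
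2. If there are at least $8u\Phi$ novel tasks, more than $\Phi$ of them are marked. Novelty depends only on earlier marks, so this follows from Chebyshev's inequality for a binomial variable.

Fix marks for which both events hold. The first gives $b_i\in\mathcal B_{n,i}$ for all $n$ and $i\in C_n$.

Fix a name $i$ and consider the tasks $f\in F$ in which it is uncovered. Take $v_f=w_f$ and $p_f=b-b_i$, where $b$ is the witness. These satisfy Lemma 1 with tolerance $2\alpha$ and $2\iota$ exceptions, so there are at most $3\iota P$ such tasks. Summing over names gives $|F|a/2\le3\iota P\cdot dP$. Thus $|F|\le\Phi$, and by the second event there are fewer than $8u\Phi$ novel tasks.

At most $2udP/a\le u\Phi$ tasks have more than $a/2$ errors. Consider a task that is neither of this kind nor novel. All but at most $a$ of its names $j$ are covered and free of error, and these satisfy $g_j(w_n)\le2\Lambda\alpha+\alpha\le3\Lambda\alpha$. A gross error $i$ has $g_i(w_n)>3\Lambda^2\alpha$, because $b_i\in\mathcal B_{n,i}$. So $w_n$ witnesses that $i$ is listed. ∎

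## D Proof of Lemma 4: Failures of a stage

Each learner postpones at most $k/8$ names. So Step 4 assigns arbitrary estimates only in the tasks of Lemma 2(iii). Their number is within the claimed bound, since $s<d$.

Let $\gamma_1=1/24$ and $\gamma_2=u^{-1/2}$, with corresponding $\Phi_1$ and $\Phi_2=\Phi_1\sqrt u/24$. There are at most $(1+N|\mathcal G|)^{\Phi_j}\le2^{P\Phi_j}$ fingerprints for learner $j$. Let $U$ be the number of tasks with a weight update, and let $\mathrm{hit}(F)$ be the number of times the weight of $F$ is doubled. An updated name was not postponed, so the update multiplies the total weight by at most $1+8\gamma_j$. Therefore

$$
\mathrm{hit}(F)\le P\Phi_j+12\gamma_jU\qquad\text{for every $\gamma_j$-fingerprint }F. \tag{1}
$$

Every updated name is a gross error, since $3\Lambda^2\alpha=12\Lambda^3\epsilon$. The $\gamma_1$-fingerprint of Lemma 3 thus has at least $U-9u\Phi_1$ hits. By (1), $U\le20uP\Phi_1$.

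Call a task *spoiled* if an estimate remaining after Step 2 is off by more than $14\Lambda^3\epsilon$. For a fixed $\gamma_2$-fingerprint $F$, let $Y(F)$ count the spoiled tasks in which $F$ lists all gross errors. This property is decided before Step 3, and each such task gives $F$ a hit with probability at least $\rho$. Hence $\exp(\rho Y(F)/2-\mathrm{hit}(F))$ is a supermartingale. By a union bound, with high probability,

$$
Y(F)\le\frac2\rho\big(\mathrm{hit}(F)+P\Phi_2+\iota\big)\qquad\text{for all }F.
$$

Apply this and (1) to the $\gamma_2$-fingerprint of Lemma 3. As $1/\rho\le u$, the number of spoiled tasks is at most

$$
9u\Phi_2+2u\big(2P\Phi_2+12U/\sqrt u+\iota\big)=O(u^{3/2}P\Phi_1)=\tilde O\big(m^4d\sqrt k/s^{3/2}\big).
$$

Since $k\le d$, the lemma follows. ∎

## E Proof of Theorem 6: Lower bound

Auxiliary symbols are defined afresh in this appendix. We write $x\lesssim y$ for $x\le e^{O(\log^{2/3}d)}y$.

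### E.1 Reductions and parameters

We use the standard fact that, for some prior on means in $[0,1]^k$ with $k\ge2$, every learner in one Gaussian bandit task has regret $\Omega(\min\{\tau,\sqrt{k\tau}\})$ [Lattimore and Szepesvári, 2020, Chapter 15]. Independent two-armed tasks give $\Omega(N\sqrt\tau)$. This settles the theorem when $d$ is bounded or $N>d^{3/2}$. A single $d$-armed task settles it when $N\lesssim1$. In the remaining cases, it suffices to prove

$$
R_\tau\gtrsim\min\{N\tau,\ N^{2/3}\sqrt{d\tau}\}.
$$

Put $g=\lceil(\log_2d)^{1/3}\rceil$ and $J=2^{g^2}$. Then $J\lesssim1$, and $J$ exceeds every fixed power of $\log d$ for large $d$. By the pigeonhole principle, some $S\subseteq[2^g]^g$ of size $M\ge J/(g4^g)$ lies on a sphere centered at the origin.

Let $r\ge0$ be the largest integer for which $h:=J^r$ satisfies $h^3\le N$ and $2^{gr}h^2\le(d-1)/8$. Then $r\le g$, $(J/M)^r\le J^3$ and $h^3\gtrsim N$. Put $t=\lceil\log d\rceil$ and

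$$
n_0=\Big\lfloor\frac{h^2}{2^{gr}J^5}\Big\rfloor,\qquad W=\Big\lfloor\frac{d-1}{2^{gr}h^2}\Big\rfloor,\qquad\delta=\frac8W,\qquad\Delta=\min\Big\{1,\frac1{\sqrt{t^5\delta\tau}}\Big\}.
$$

If $n_0=0$ then $N\lesssim1$. So assume $n_0\ge1$, which forces $r\ge1$.

### E.2 The environment

**Arms.** A *type* is an element $x\in([2^{g+1}]^g)^r$. A *block* is an element $y\in(\{1-2^g,\dots,2^g\}^g)^r$. There are $2^{gr}h$ of each. They are *adjacent* if $x_l-y_l\in2S$ for all $l\in[r]$.

Each block has $h$ *slots*, and each slot has $W$ arms. Independently in each slot, one uniformly random arm is *live*. Let $Z$ be the set of live arms. One extra arm is always available and has mean zero.

**Needles.** Consider the complete tree with leaves $v\in S^r$. Each node at depth $l-1$ carries an independent *level-$l$ label*. It is uniform in $[2^g]^g$ for $l\le r$, and uniform in $[h]$ for $l=r+1$. Let $G_l$ denote all labels of level at most $l$. Let $j^v_1,\dots,j^v_{r+1}$ be the labels on the path to $v$, and put

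$$
x^v=(j^v_l+v_l)_{l\le r},\qquad y^v=(j^v_l-v_l)_{l\le r}.
$$

The *needle* of $v$ is the live arm in slot $j^v_{r+1}$ of block $y^v$. Let $V_0$ be the set of needles.

We claim that $x^v$ and $y^{v'}$ are adjacent if and only if $v=v'$. Equality clearly gives adjacency. Otherwise, let $l$ be the first index with $v_l\ne v'_l$. The two paths share their level-$l$ label, so $x^v_l-y^{v'}_l=v_l+v'_l$. This is not in $2S$, because the midpoint of two distinct points of a sphere lies inside it.

In particular, distinct leaves have distinct types. Also, the type and the needle of a leaf together determine the leaf and all labels on its path.

**Background.** Fix $m_0=\lceil3(2t+1)^2\log d\rceil$ sets of slots such that, for any slot and any $2t$ others, some set contains the first and none of the others. Random sets with inclusion probability $1/(2t+1)$ have this property, by a union bound. Let $V_1,\dots,V_{m_0}$ be the corresponding sets of live arms. The representation is spanned by $\mathbf 1_{V_0},\dots,\mathbf 1_{V_{m_0}}$, so its dimension is $O(\log^3d)$.

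**Tasks.** There are $n_0$ tasks of each type, in a fixed order. Their number is $N'\le h^3/J^5$. Any further tasks have mean zero.

The *public history* consists of all actions, all rewards and the announcements below. Write $\mathcal H_n$ for the public history just before the first pull of task $n$, and $\mathcal H$ for the history after task $N'$. For task $n$, of type $x$, the environment takes three steps.

1. **Withdrawal.** While some set $Q$ of unwithdrawn arms has posterior probability $\Pr(Q\subseteq Z\mid\text{public history})>\delta^{|Q|}$, take the first such set. Announce whether $Q\subseteq Z$, and if so withdraw $Q$ permanently. This terminates, because each announcement withdraws an arm or shrinks the support of the posterior. Afterwards,
$$
\Pr(Q\subseteq Z\mid\mathcal H_n)\le\delta^{|Q|}\quad\text{for all sets $Q$ of unwithdrawn arms}. \tag{2}
$$
The set $\mathcal A_n$ consists of the extra arm and the unwithdrawn arms in blocks adjacent to $x$.

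2. **Activation.** For $0\le l\le r$, each value of $j^v_{>l}=(j^v_{l+1},\dots,j^v_{r+1})$ has prior probability $J^l/h^2$. Call $v$ *exposed* if, for some such $l$, the actual value has probability more than $2J^l/h^2$ given $(G_l,Z,\mathcal H_n)$. The task is *active* if $x=x^v$ for an unexposed leaf $v$ whose needle is not withdrawn.

3. **Means.** Draw a fresh uniform sign $\sigma$. With probability $\pi=1/h$, set $\theta_n=\sigma\Delta\mathbf 1_{V_c}$ for a uniform $c\in[m_0]$. Otherwise set $\theta_n=\sigma\Delta\mathbf 1_{V_0}$ if the task is active, and $\theta_n=0$ if it is not.

An active task offers exactly one arm of $V_0$. The learner's action probabilities cancel in Bayes' rule, so the environment does not depend on its strategy. We may therefore assume that the learner is deterministic. We also let it see the announcements.

### E.3 A single task

Fix a task $n$, and let $O$ be its transcript. Let $N_i$ be the number of pulls of arm $i$. Let $q_i=\Delta^2N_i$, and let $s_i$ be $\Delta$ times the sum of its rewards. Write $q_V$ and $s_V$ for sums over a set $V$.

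Let $\mathbb P_0$ be the law of $O$, given $\mathcal H_n$, when all means are zero. If the mean vector is $\pm\Delta\mathbf 1_V$ with a uniform sign, the density of $O$ with respect to $\mathbb P_0$ is

$$
\ell_V=\cosh(s_V)\,e^{-q_V/2}.
$$

Write $\ell_i=\ell_{\{i\}}$. Since $\ell_i\ge e^{-q_i/2}$, we have $\mathbb E_0|\ell_i-1|=2\mathbb E_0(1-\ell_i)_+\le\mathbb E_0q_i$. By (2),

$$
\mathbb E\sum_{i\in Z}\mathbb E_0|\ell_i-1|\le\delta\tau\Delta^2\le1. \tag{3}
$$

Put $\eta=t^{-4}$ and $\omega_i=\min\{q_i/\eta,1\}$. An arm is *heavy* if $q_i>\eta$, and *light* otherwise. Let $H$ be the set of heavy live arms. Call $O$ *regular* if

- (R1) $\sum_{i\in Z}\omega_i<2t$;
- (R2) $|s_i|\le t\sqrt{q_i+d^{-2}}$ for every light live arm $i$;
- (R3) $|s_{V_c\setminus H}|\le1$ for every $c\in[m_0]$.

**Lemma 7.** *Suppose task $n$ is run with mean vector $\pm\Delta\mathbf 1_V$, where $V\subseteq Z$ is any random set chosen before the task. Then $O$ is irregular with probability $d^{-\omega(1)}$.*

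*Proof.* For (R1), consider a *delayed* task, in which a pull has mean zero if the arm is still light after it. Stop both tasks when $\sum_{i\in Z}\omega_i\ge2t$. Up to then, the squared differences between their means sum to at most $(2t+1)\eta\le1$. The likelihood ratio thus has second moment at most $e$. By Cauchy–Schwarz, it suffices to bound the probability of stopping in the delayed task.

Put $L=\tau\Delta^2/\eta$, so that $L\delta\le1/t$ and $\sum_i\omega_i\le L$. Fix $\mathcal H_n$, the noise and the sign. Order the heavy arms by the time at which they become heavy. The delayed run is determined by the set $D$ of positions in this order that belong to $V$. Each possible $D$ defines a run that does not depend on $Z$, and there are at most $L^j$ sets $D$ of size $j$. There are two ways for (R1) to fail.

- At least $t$ heavy arms belong to $V$. Then for some $D$ of size $t$, the $t$ arms at these positions in run $D$ are live. By (2), this has probability at most $L^t\delta^t$.
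- Exactly $j<t$ heavy arms belong to $V$. Then for some $D$ of size $j$, its $j$ arms are live, and the other live arms in run $D$ have total weight at least $2t-j$. Hence the sum of $\prod\omega_i$ over ordered $(t-j)$-tuples of distinct other live arms is at least $1$. By (2) and Markov's inequality, this case has probability at most $L^jL^{t-j}\delta^t$.

The total is at most $(t+1)t^{-t}=d^{-\omega(1)}$.

For the other conditions, condition on $Z$ and the mean vector. For a fixed set $R$, the sum $s_R$ is a drift of magnitude at most $q_R$ plus a martingale $\xi_R$ satisfying

$$
\Pr(|\xi_R|\ge z,\ q_R\le\nu)\le2e^{-z^2/(2\nu)}.
$$

For (R2), apply this to each single arm with $z=t\sqrt\nu/4$ and all $\nu=2^j/d^2\le1$, $j\ge0$. For (R3), apply it with $z=1/2$ and $\nu=2t\eta$ to all sets $V_c\setminus H'$ with $|H'|\le2t$. Under (R1), the actual $H$ is among these. The two union bounds give $O(dt\,e^{-t^2/32})$ and $2m_0(d+1)^{2t}e^{-t^3/16}$, which are both $d^{-\omega(1)}$. ∎

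The density of $O$ for an inactive task is

$$
f=1-\pi+\frac\pi{m_0}\sum_{c=1}^{m_0}\ell_{V_c}.
$$

Put $A=8m_0$. We claim that every regular transcript satisfies

$$
\sum_{i\in Z}|\ell_i-1|\le Ahf,\qquad\text{and}\qquad\ell_{V_c}\le e\,\ell_{V_c\cap H}\ \text{ for }c\in[m_0]. \tag{4}
$$

The second bound follows from (R3). For the first, a light live arm has $|s_i|\le1$, so $|\ell_i-1|\le s_i^2+q_i$. By (R1) and (R2), these arms contribute at most $2t^2(2t\eta+1/d)\le1$. Next, $|H|<2t$, so each $i\in H$ has its own $c$ with $V_c\cap H=\{i\}$. For this $c$, (R1) and (R3) give $\ell_i\le e^2\ell_{V_c}$. The sum is therefore at most $1+2t+e^2\sum_c\ell_{V_c}\le Ahf$.

**Lemma 8.** *Let $G$ take at most $e^d$ values, and let $O$ have conditional density $p_G$. Let $f$ be a positive density and $\kappa>0$. Put $\zeta=\mathbb E\int_{\{|p_G/f-1|>\kappa\}}(p_G+f)$. Then*

$$
I(G;O)\le2\log(1+\kappa)\,\mathbb E\|p_G-f\|_1+(d+1)\zeta+\sqrt\zeta .
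$$

*Proof.* Let $\tilde O=O$ if $|p_G(O)/f(O)-1|\le\kappa$, and $\tilde O=*$ otherwise. Put $\zeta'=\Pr(\tilde O=*)\le\zeta$. Then $I(G;O)\le I(G;\tilde O)+d\zeta'$.

Let $\psi(z)=z\log z-z+1$. For any reference density $\tilde f$, not necessarily normalized, we have $I(G;\tilde O)\le\mathbb E\int\tilde f\,\psi(\tilde p_G/\tilde f)$, where $\tilde p_G$ is the conditional density of $\tilde O$. Take $\tilde f=f$, with an additional mass $\zeta'$ at $*$. The point $*$ contributes at most $\zeta'\log(1/\zeta')\le\sqrt\zeta$. The points sent to $*$ contribute their $f$-mass, which is at most $\zeta$ on average. At all other points, use $\psi(z)\le2|z-1|\log(1+|z-1|)$. ∎

**Lemma 9.** *For $1\le l\le r+1$,*

$$
I(G_l;O\mid Z,\mathcal H_n)\le9AJ^l/h^3,\qquad\text{and}\qquad I(Z;O\mid\mathcal H_n)=O(t^2/h).
$$

*Proof.* Let $a_i^{(l)}$ be the probability, given $(G_l,Z,\mathcal H_n)$, that the task is active with needle $i$. The activation rule gives $a_i^{(l)}\le2J^l/h^2$ for $0\le l\le r$. Also $\mathbb E[a_i^{(l)}\mid Z,\mathcal H_n]=a_i^{(0)}\le2/h^2$ for every $l$. The conditional density of $O$ is

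$$
p^{(l)}=f+(1-\pi)\sum_{i\in Z}a_i^{(l)}(\ell_i-1).
$$

By (3), $\mathbb E\|p^{(l)}-f\|_1\le2/h^2$. By (4), regular transcripts satisfy $|p^{(l)}/f-1|\le\kappa$, where $\kappa=2AJ^l/h$ for $l\le r$, and $\kappa=Ah$ for $l=r+1$.

Apply Lemma 8 conditionally on $(Z,\mathcal H_n)$ and average. Lemma 7 applies under both $p^{(l)}$ and $f$, so the $\zeta$ terms are $d^{-\omega(1)}$. The main term $4h^{-2}\log(1+\kappa)$ is at most $8AJ^l/h^3$ in both cases. This proves the first bound.

For the second, condition only on $\mathcal H_n$. The density of $O$ given $Z$ is $p^{(0)}$. Use the reference density $f'=1-\pi+\pi\bar\ell$, where $\bar\ell$ is the average of $\ell_{H'}$ over all sets $H'$ of at most $2t$ arms. Then

$$
\mathbb E\|p^{(0)}-f'\|_1\le2\pi+2/h^2\le4/h.
$$

The density $p^{(0)}$ is a convex combination of $1$, the $\ell_i$ and the $\ell_{V_c}$. By (4), regular transcripts have $p^{(0)}/f'\le\kappa:=eh(d+1)^{2t}$. Where $|p^{(0)}/f'-1|>\kappa$, we have $f'\le p^{(0)}$, so Lemma 7 again makes the $\zeta$ terms negligible. Lemma 8 gives the claim, since $\log(1+\kappa)=O(t^2)$. ∎

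### E.4 Most leaves stay active

**Few arms are withdrawn.** Consider the potential

$$
\Psi=(\#\text{slots}-\#\text{withdrawn arms})\log W-(\text{entropy of the public posterior of }Z).
$$

It starts at zero. It is nonnegative, since each withdrawn arm identifies the live arm of its slot. Task $n$ raises its expectation by $I(Z;O\mid\mathcal H_n)$.

An announcement about a set $Q$ of posterior probability $p>\delta^{|Q|}$ withdraws $p|Q|$ arms in expectation. It lowers the expected entropy by at most $p\log(e/p)\le p|Q|(\log W-1)$. So it lowers $\mathbb E\Psi$ by at least the expected number of arms it withdraws. By Lemma 9,

$$
\mathbb E[\#\text{withdrawn arms}]\le O(N't^2/h)=O(t^2h^2/J^5). \tag{5}
$$

**Few leaves are exposed.** Announcements are functions of $Z$ and the earlier history. So Lemma 9 and the chain rule give $I(G_l;\mathcal H\mid Z)\le9AJ^{l-5}$. Since the labels and $Z$ are independent,

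$$
I(j^v_{>l};\mathcal H\mid G_l,Z)\le\sum_{l'>l}I(j^v_{l'};\mathcal H\mid G_{l'-1},Z).
$$

There are $M^{l'-1}$ independent labels at level $l'$, so their conditional mutual informations with $\mathcal H$ sum to at most $I(G_{l'};\mathcal H\mid Z)$. Averaging over leaves gives, for each $0\le l\le r$,

$$
\frac1{M^r}\sum_vI(j^v_{>l};\mathcal H\mid G_l,Z)\le\sum_{l'=1}^{r+1}\frac{9AJ^{l'-5}}{M^{l'-1}}\le\frac{9A(r+1)}J=:\varepsilon. \tag{6}
$$

Fix $v$ and $l$. Let $\mu$ be the law of $(j^v_{>l},G_l,Z,\mathcal H)$. Let $\mu'$ be the law in which the first component is redrawn independently. By (6) and Pinsker's inequality, $\mathrm{TV}(\mu,\mu')\le\sqrt{\varepsilon/2}$ on average over $v$.

Let $\mathcal D$ be the event that $v$ is ever exposed through this $l$. It is the event that the likelihood ratio of $\mu$ to $\mu'$, computed from the history up to some task, exceeds $2$. Stopping at the first such task gives $\mu'(\mathcal D)\le\mu(\mathcal D)/2$. Hence $\mu(\mathcal D)\le2\,\mathrm{TV}(\mu,\mu')$.

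For $l=0$, the slot of $v$ under $\mu'$ is uniform on $h^2$ slots and independent of $\mathcal H$. By (5), its live arm is withdrawn with $\mu'$-probability $O(t^2/J^5)$.

Thus the expected fraction of leaves that are ever exposed or lose their needle is at most

$$
(r+2)\sqrt{2\varepsilon}+O(t^2/J^5)\le\tfrac12 .
$$

The expected number of active tasks is therefore at least $n_0M^r/2$.

### E.5 The regret

Consider an active task with needle $i$ that is not a background task and has sign $+1$. Its regret is $\Delta(\tau-N_i)$. In all other cases the regret is nonnegative. By (3),

$$
\mathbb E\sum_{i\in Z}a_i^{(0)}\,\mathbb E_0[\ell_iN_i]\le\frac2{h^2}\,\mathbb E\sum_{i\in Z}\big(\mathbb E_0N_i+\tau\,\mathbb E_0|\ell_i-1|\big)\le\frac{4\tau}{h^2}.
$$

Sum over the tasks. Using $N'/h^2\le n_0$, $\pi\le1/2$ and $M^r\ge32$, we obtain

$$
R_\tau\ge(1-\pi)\Delta\tau\Big(\frac{n_0M^r}4-\frac{4N'}{h^2}\Big)\ge\frac{\Delta\tau\,n_0M^r}{16}\gtrsim\Delta\tau N .
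$$

Finally, $W\gtrsim d/h^2\ge d/N^{2/3}$, so $\Delta\gtrsim\min\{1,\sqrt{d/(N^{2/3}\tau)}\}$. This gives $R_\tau\gtrsim\min\{N\tau,N^{2/3}\sqrt{d\tau}\}$ and completes the proof. ∎
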